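\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{cited}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\triv}{\mathrm{triv}}
\newcommand{\rmA}{\mathrm{A}}
\newcommand{\rmB}{\mathrm{B}}
\newcommand{\rmE}{\mathrm{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Irr}{Irr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}

\title{Which Irreducible Features Can an Invariant Classifier Use?\\
Sharp Thresholds and Normal Subgroups in a Spiked Image Model}
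\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant vision transformers organize their features into irreducible
representations (irreps) of a finite group $G$. \^Ong and B\"okman conjectured
that invariant classifiers of this kind rely mostly on the trivial irrep, and
asked how the irreps should be chosen. We determine which irreps of the image
patches a trained classifier can use in a spiked model. Patches are
combinations of unknown random templates plus Gaussian noise, and the number of
training images is proportional to the patch dimension. For generic tasks, each
irrep has a sharp sample threshold. Below it, replacing that irrep by noise has
a vanishing effect on the accuracy of every model, however it is trained. Above
it, ignoring that irrep costs a constant in cross-entropy. Our main result is
that the irreps above threshold are always exactly those of a quotient $G/N$.
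The normal subgroup $N$ shrinks as data are added, and every chief series of $G$
arises in this way. Within the model, the conjecture therefore holds for
texture-like tasks up to a critical sample size, beyond which trivial features
alone are suboptimal. For cyclic and dihedral groups, no irrep has a higher
threshold than the one of frequency one.
\end{abstract}

\section{Introduction}

The features of a \textit{group-equivariant} neural network live in a
representation $V$ of a symmetry group $G$ \cite{cohen,weiler}. The symmetry of
the task determines $G$, but it does not determine $V$. The designer still has
to decide which irreps to include.

\^Ong and B\"okman \cite{source} construct equivariant vision transformers
(ViTs) for every finite $G\le\mathrm{O}(2)$ and every $V$. In their experiments
on aerial images with few training examples, larger groups did not always
perform better. To explain this, they conjecture that an invariant classifier
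with an equivariant ViT backbone draws mainly on its trivial features. They also
ask for a principled method of choosing $V$.

We approach both questions statistically. A feature can help a classifier only
if the filter that extracts it can be estimated from the training set, so the
answer should depend on the amount of data. By Schur's lemma, the channels of
type $\rho$ in an equivariant patch embedding see only the $\rho$-component of
each patch. We therefore measure the \textit{use} of $\rho$ by what is lost when
this component is taken away at test time.

We work in a spiked image model. Each patch is a linear combination of finitely
many unknown random templates, plus white Gaussian noise. The coefficients are
bounded, and their joint law with the label is a generic law with the prescribed
symmetry. The patch dimension $d$ and the number of training images $n$ tend to
infinity with $n/d\to\alpha$. In this model we prove the following for every
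finite group.

First, each irrep $\rho$ has a sharp threshold $\alpha_\rho$, given by a
finite-dimensional variational problem (Theorem~\ref{thm:threshold}). For
$\alpha<\alpha_\rho$, no model gains anything from $\rho$, whatever its width,
depth, optimizer or training time. For $\alpha>\alpha_\rho$, every model that
ignores $\rho$ is beaten by a constant margin at the same sample ratio.

Second, the thresholds are tied together by the group
(Theorem~\ref{thm:normal}). For every $\alpha>0$ there is a normal subgroup
$N(\alpha)$ such that
\begin{equation}
\{\rho:\alpha_\rho<\alpha\}=\{\text{irreps of }G/N(\alpha)\}.
\end{equation}
Thus irreps become usable in batches, along a decreasing chain of normal
subgroups. Every maximal chain occurs for some task.

The conjecture describes the phase $N(\alpha)=G$, and we characterize the tasks
that have this phase. The theorem also shows that frequency is a misleading
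guide to the choice of $V$. The frequency-one irrep of $C_k$ or $D_k$, $k\ge3$,
is faithful, so by the time it is usable all other irreps are usable as well.

\section{Related Works}

The architectures we have in mind are those of Refs.~\cite{octic,source}.
Refs.~\cite{shahverdi,tradeoffs} describe the weights of exactly equivariant
networks and attention layers, without reference to the amount of data. Choices
of representation are compared experimentally in Ref.~\cite{weiler}, and
Ref.~\cite{holzl} tests by ablation whether classification heads use orientation
information. Ref.~\cite{wen} studies which frequencies weight decay retains in
very deep convolutional networks. The overall sample gain from symmetry has been
quantified for linear and kernel models \cite{elesedy,mei} and for stochastic
gradient descent on multi-index models \cite{waber}.

It has long been known that a sign symmetry can prevent learning until a
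critical sample size \cite{watkin,herschkowitz}, as in spiked covariance models
\cite{bbp}. Our lower bound on the thresholds uses the second moment method, as
in Ref.~\cite{banks}. The existence of the limiting free energy and its
variational formula come from a theorem of Chen, Mourrat and Xia \cite{cmx}.
Interactions between irreps also appear in group synchronization \cite{perry}.

The closest earlier work is Ref.~\cite{troiani}. It sorts the directions of a
multi-index model by the sample size that first-order algorithms need to find
them. It also shows that learned directions can make further ones accessible,
extending the staircase mechanism of Ref.~\cite{abbe}. Our
Lemma~\ref{lem:propagate} uses this idea, whose physical counterpart is the
secondary order parameter of Landau theory \cite{toledano}. What we add is a
threshold for each irrep that applies to all learners and governs the
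classification loss, together with the classification of the possible learning
orders by normal subgroups.

\section{Group theory preliminaries}

Throughout, $G$ is a nontrivial finite group, and representations are real and
orthogonal. We write $\widehat G$ for the set of irreps and $V_\rho$ for the
space of $\rho$. For a vector $x$ in a representation $W$, we write $x^\rho$ for
its projection onto the $\rho$-isotypic component $W^\rho$, and
$x^{-\rho}=x-x^\rho$. An equivariant map $Q\in\End_G(W)$ preserves each
$W^\rho$. Its restriction is denoted by $Q_\rho$, and
$\supp Q=\{\rho:Q_\rho\ne0\}$.

For a normal subgroup $N$, put
\[
\Irr(G/N)=\{\rho\in\widehat G:N\le\ker\rho\}.
\]
The kernels of these irreps intersect in $N$. Averaging over $N$ fixes the
corresponding isotypic components and annihilates all others. A \textit{chief
series below $N_0$} is a chain $N_0>N_1>\dots>N_k=\{e\}$ of normal subgroups of
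$G$ with no normal subgroup of $G$ strictly between consecutive terms.

For a finite set $\cH$, the space of maps $\cH\to W$ is denoted by $C(\cH,W)$.
Linear maps on $W$ act on it position by position.

\section{Method}

\subsection{Images and Tasks}
\label{sec:model}

Let $G$ act faithfully on a fixed finite set $\cH$ of patch positions. A patch
lies in a $d$-dimensional representation
\[
P_d=\bigoplus_{\rho\in\widehat G}\R^{m_\rho}\otimes V_\rho,
\qquad m_\rho/d\to\mu_\rho>0 .
\]
Growing square or hexagonal patches have this form, because all but a vanishing
fraction of their pixels lie in free orbits.

Fix a representation $Z$ containing every irrep, with arbitrary multiplicities.
The \textit{dictionary} of templates is a random equivariant map $w:Z\to P_d$.
Its component in the $j$-th copy of $V_\rho$ is $d^{-1/2}\omega_{\rho,j}$. The
$\omega_{\rho,j}\in\Hom_G(Z,V_\rho)$ are independent copies of fixed bounded,
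centered random variables $\omega_\rho$, normalized by
$\sum_\rho\mu_\rho\E[\omega_\rho^\top\omega_\rho]=I$. Hence $w$ is uniformly
bounded and $w^\top w\to I$ in probability.

A \textit{task} is a law $\pi$, independent of $d$, for a pair $(y,\zeta)$. The
label $y$ lies in a fixed finite set with at least two elements. The
coefficients $\zeta\in C(\cH,Z)$ satisfy $|\zeta|\le b$ for a fixed $b$. The
image is
\begin{equation}
x=w\zeta+\xi\in C(\cH,P_d),
\end{equation}
where $\xi$ is standard Gaussian. Given $w$, the $n$ training examples
$\mathsf D_n=(x_i,y_i)_{i\le n}$ and the test examples are independent. The
learner may know $\pi$ and the law of $w$, but not $w$ itself.

The group $G\times G$ acts on coefficients by
$((g,h)\zeta)(a)=g\,\zeta(h^{-1}a)$. The element $(g,g)$ transforms the whole
image. The element $(g,e)$ transforms the content of every patch and leaves the
patches in place.

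\begin{definition}
For a normal subgroup $N_0$, let $\cT(N_0)$ be the set of tasks invariant under
$\Lambda=\{(g,h):gh^{-1}\in N_0\}$. Tasks in $\cT(G)$ are called
\textbf{textures}.
\end{definition}

This covers all $G$-invariant tasks, since for such a task the elements $g$ for
which $(g,e)$ preserves $\pi$ form a normal subgroup. A $G$-invariant task whose
patches are exchangeable is a texture. The patches of a texture can be strongly
oriented, and its label can depend on their relative orientations.

\subsection{Nondegenerate Tasks}

Partial knowledge of the dictionary gives a noisy view of the coefficients. For
a positive semidefinite map $Q$ on $Z$, write
\[
u_Q=Q^{1/2}\zeta+\xi'\in C(\cH,Z),
\]
with $\xi'$ independent and standard Gaussian. For nonempty
$S\subset\widehat G$, put $K(S)=N_0\cap\bigcap_{\rho\in S}\ker\rho$, and put
$K(\varnothing)=G$.

\begin{definition}
A task in $\cT(N_0)$ is \textbf{nondegenerate} if the following hold for every
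positive semidefinite $Q\in\End_G(Z)$ and every $\tau\in\widehat G$.
\begin{enumerate}[label=(\Alph*)]
\item If $K(\supp Q)\le\ker\tau$, then $\E[\zeta^\tau\mid y,u_Q]$ is not almost
surely zero.
\item If $\tau\in\supp Q$, then $y$ and $u_Q^\tau$ are not conditionally
independent given $u_Q^{-\tau}$.
\end{enumerate}
\end{definition}

Condition (A) excludes accidental cancellations, and (B) excludes features that
are irrelevant to the label. Both are generic.

\begin{proposition}
\label{prop:generic}
The nondegenerate tasks form a dense $G_\delta$ subset of $\cT(N_0)$ in the weak
topology. Moreover, fix $k>2\dim\End_G(Z)$, positive weights $p_1,\dots,p_k$
summing to one, and labels $y_1,\dots,y_k$ that are not all equal. For almost
all $z_1,\dots,z_k$ in the ball of radius $b$, the task
\begin{equation}
\label{eq:mixture}
\pi=\sum_{i=1}^k\frac{p_i}{|\Lambda|}\sum_{\lambda\in\Lambda}
\delta_{(y_i,\lambda z_i)}
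\end{equation}
is nondegenerate.
\end{proposition}

All proofs are in the appendices.

\subsection{The Threshold Theorem}

Let $q=(q_\rho)_\rho$ range over tuples of positive semidefinite maps on the
Euclidean spaces $\Hom_G(Z,V_\rho)$. With $\KL$ denoting the relative entropy of
laws, define
\begin{align*}
Q(q)&=\sum_\rho\mu_\rho\,\E_{\omega\sim\mathcal N(0,q_\rho)}[\omega^\top\omega],
\qquad\Psi(Q)=\KL\big((y,u_Q)\,\|\,(y,\xi')\big),\\
J_\rho(q_\rho)&=\sup_{h\succeq0}\Big\{\tfrac12\tr(hq_\rho)
-\KL\big(h^{1/2}\omega_\rho+\xi''\,\|\,\xi''\big)\Big\},
\end{align*}
where $\xi''$ is independent and standard Gaussian. Set
\begin{equation}
\label{eq:F}
F(\alpha)=\sup_q\Big\{\alpha\Psi(Q(q))-\sum_\rho\mu_\rho J_\rho(q_\rho)\Big\},
\end{equation}
and let $F_{-\rho}(\alpha)$ be the same supremum restricted to $q_\rho=0$. The
\textit{threshold} of $\rho$ is
\begin{equation}
\alpha_\rho=\inf\{\alpha>0:F(\alpha)>F_{-\rho}(\alpha)\}.
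\end{equation}

The conditional entropy $\Ent(y\mid x,\mathsf D_n)$ is the least expected test
cross-entropy that any learner can achieve. It is attained by a $G$-invariant
classifier. Likewise, $\Ent(y\mid x^{-\rho},\mathsf D_n)$ is the least loss of a
classifier that ignores $\rho$ at test time.

\begin{theorem}
\label{thm:threshold}
In the model of Section~\ref{sec:model}, let $\pi\in\cT(N_0)$ be nondegenerate,
and let $n/d\to\alpha\in(0,\infty)$.
\begin{enumerate}[label=(\roman*)]
\item Take any fixed number of test examples. In each test image, replace all
components $x^\rho$ with $\alpha_\rho>\alpha$ by fresh standard Gaussian noise.
This changes the joint law of the training set and the labeled test examples by
$o(1)$ in total variation.
\item If $\alpha_\rho<\alpha$, there are constants $c>0$ and $n_0$ such that, for
all large $d$,
\[
\Ent(y\mid x^{-\rho},\mathsf D_n)\ge\Ent(y\mid x,\mathsf D_{n+n_0})+c .
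\]
\end{enumerate}
\end{theorem}

The $n_0$ extra examples do not change the sample ratio. In view of the theorem,
we call $\rho$ \textit{usable at $\alpha$} if $\alpha_\rho<\alpha$.

\subsection{The Normal Subgroup Theorem}

The signal strength in each irrep can be varied independently, so one might
expect the thresholds to occur in any order. Our main result shows otherwise.

\begin{theorem}
\label{thm:normal}
In the model of Section~\ref{sec:model}, let $\pi\in\cT(N_0)$ be nondegenerate.
\begin{enumerate}[label=(\roman*)]
\item Every $\alpha_\rho$ is finite, and $\alpha_\rho=0$ if and only if
$\rho\in\Irr(G/N_0)$.
\item For every $\alpha>0$ there is a unique normal subgroup $N(\alpha)$ with
\[
\{\rho:\alpha_\rho<\alpha\}=\Irr(G/N(\alpha)).
\]
It decreases with $\alpha$, from $N_0$ for small $\alpha$ to $\{e\}$ for large
$\alpha$.
\end{enumerate}
Conversely, for every chief series below $N_0$, there is a nondegenerate task in
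$\cT(N_0)$ for which the values of $N(\alpha)$ are exactly the terms of that
series.
\end{theorem}

In particular, $\alpha_\rho$ depends on $\rho$ only through its kernel, and
\begin{equation}
\alpha_\tau\le\max(\alpha_\rho,\alpha_\sigma)
\qquad\text{whenever $\tau$ occurs in $\rho\otimes\sigma$.}
\end{equation}
The reason is as follows. Averaging over the unknown pose of each image erases
the first moment of a nontrivial feature. Once some irreps have been learned,
they give partial information on the pose modulo their common kernel $N$. This
restores a first moment for every irrep of $G/N$, and a small number of further
examples, relative to $d$, suffices to exploit it. That last step is efficient.
As a result, (i) and (ii) also hold for the thresholds of polynomial-time
template recovery, which we define at the end of Appendix~\ref{app:normal}.

\section{Consequences for Equivariant Vision Transformers}

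\subsection{Does the conjecture hold?}

Theorem~\ref{thm:threshold}(i) applies to every function of the training set and
the test image, including the activations in all layers of a trained ViT. For an
equivariant ViT, the replacement amounts to overwriting the affected channels of
the patch embedding with those computed from a pure noise image.

\begin{corollary}
\label{cor:conjecture}
Under the assumptions of Theorem~\ref{thm:threshold}, put
$\alpha_*=\min_{\rho\ne\triv}\alpha_\rho$.
\begin{enumerate}[label=(\roman*)]
\item We have $\alpha_*<\infty$, and $\alpha_*>0$ if and only if $N_0=G$.
\item Let $\alpha<\alpha_*$. For any trained classifier, replacing all
nontrivial components of the test patches by noise changes the test accuracy by
an amount tending to zero in probability. The same holds if each patch is instead
transformed by its own fixed element of $G$.
\item Let $\alpha>\alpha_*$. Every classifier that reads only $x^\triv$ has
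expected cross-entropy at least $\Ent(y\mid x,\mathsf D_{n+n_0})+c$ for large
$d$, with constants $c>0$ and $n_0$.
\end{enumerate}
Furthermore, for every $\eta>0$ there are $b$, $\alpha$ and a nondegenerate
texture with two equally likely labels such that, for large $d$, the optimal loss
is at most $\eta$, while every classifier that reads only $x^\triv$ has loss at
least $\log2-\eta$.
\end{corollary}

Thus, in the ablation sense, the conjecture of Ref.~\cite{source} holds for
generic textures with scarce data, with ``only'' in place of ``mostly''. This
is so even when nearly all information about the label lies in the nontrivial
components. With more data it can fail completely.

\subsection{Which irreps should be embedded?}

Let $\pi$ be nondegenerate, and suppose that $\alpha$ is not a threshold. By
Theorems~\ref{thm:threshold} and~\ref{thm:normal}, the irreps that the patch
embedding needs to read are exactly those of the homogeneous space
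$G/N(\alpha)$. Reading further irreps gains nothing in the limit. If $V$ omits
one of them, the model is suboptimal at every depth and for every choice of
attention and nonlinearity. Table~\ref{tab:sets} lists the possibilities for the
two main groups of Ref.~\cite{source}.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
$N(\alpha)$ & usable irreps of $D_4$ & usable irreps of $D_6$\\ \hline
$G$ & $\rmA_1$ & $\rmA_1$\\
$\langle r\rangle$ & $\rmA_1,\rmA_2$ & $\rmA_1,\rmA_2$\\
$\langle t,r^2\rangle$ & $\rmA_1,\rmB_1$ & $\rmA_1,\rmB_1$\\
$\langle tr,r^2\rangle$ & $\rmA_1,\rmB_2$ & $\rmA_1,\rmB_2$\\
$\langle r^2\rangle$ & $\rmA_1,\rmA_2,\rmB_1,\rmB_2$
 & $\rmA_1,\rmA_2,\rmB_1,\rmB_2$\\
$\langle r^3\rangle\le D_6$ & & $\rmA_1,\rmA_2,\rmE_2$\\
$\{e\}$ & all & all\\ \hline
\end{tabular}
\caption{The sets of usable irreps of nondegenerate tasks, in the notation of
Ref.~\cite{source}. Here $r$ is the generating rotation and $t$ is a reflection.
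Every listed set occurs.}
\label{tab:sets}
\end{table}

For $C_k$, the usable frequencies form a subgroup of $\mathbb Z/k\mathbb Z$. For
an odd prime $p$, all two-dimensional irreps of $C_p$ or $D_p$ share one
threshold.

\subsection{Discussion}

For $C_k$ and $D_k$ with $k\ge3$, the irrep $\rmE_1$ is faithful, so
$\alpha_{\rmE_1}=\max_\rho\alpha_\rho$. Consider a frequency cutoff that keeps
$\rmE_1$ and drops some other irrep. At every sample ratio other than
$\alpha_{\rmE_1}$, it either embeds a useless irrep or omits a useful one.

The coupling between irreps can save an arbitrarily large factor in data. Take a
nondegenerate $D_4$ texture and multiply its $\rmB_1$ coefficients by a small
$s>0$. By Theorem~\ref{thm:normal} and Lemma~\ref{lem:bounds}(ii),
$\alpha_{\rmB_1}\le\alpha_{\rmE_1}$ stays bounded as $s\to0$. A learner that sees
only the labels and the $\rmB_1$ components needs a sample ratio of order at
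least $s^{-4}$, by Lemma~\ref{lem:bounds}(i) applied to $\zeta^{\rmB_1}$.

\section{Limitations and Future Work}

The conjecture of Ref.~\cite{source} is informal, and we have settled one precise
reading of it in one data model. The noise is white, the dictionary has fixed
rank, and its prior is centered. Natural images favor smooth filters, which gives
the learner information that our model withholds. We make no claim about which
phase the experiments of Ref.~\cite{source} are in.

Our notion of use concerns the information that enters through the patch
embedding. A network can still use nontrivial channels to encode positions or to
store invariant quantities. We also say nothing about the best multiplicities in
$V$, and the margin $c$ in Theorem~\ref{thm:threshold}(ii) may be small.

Finally, we do not show that gradient training reaches the thresholds
$\alpha_\rho$. It would be interesting to know whether a ViT trained on abundant
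data passes through a chain of normal subgroups over the course of training.

\appendix

\section{Conventions and Standard Facts}

Constants $c,C>0$ do not depend on $d$. ``With high probability'' means with
probability tending to one as $d\to\infty$. We ignore the rounding of sample
sizes, and we fix $C_0$ with $\|w\|_F^2\le C_0$.

Let $\gamma$ be the standard Gaussian law. The density of $\mathcal N(s,I)$
relative to $\gamma$ is $e_s(x)=\exp(\langle s,x\rangle-|s|^2/2)$, and
\begin{equation}
\label{eq:gauss}
\int e_se_{s'}\,d\gamma=e^{\langle s,s'\rangle}.
\end{equation}
If $|s|\le C$ and $\nu$ is a fixed probability measure on $\{|s'|\le C\}$, then
Jensen's inequality, applied to $\nu$ for the lower bound and to $\xi$ for the
upper bound, gives
\begin{equation}
\label{eq:delete}
\Big|\E_\xi\log\int e_{s'}(s+\xi)\,\nu(ds')\Big|\le2C^2 .
\end{equation}

For a linear map $M$, observing $M\zeta$ in standard Gaussian noise is equivalent
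to observing $u_{M^\top M}$, by polar decomposition. We write
\[
\ell(Q)=\Ent(y\mid u_Q),\qquad\ell_{-\rho}(Q)=\Ent(y\mid u_Q^{-\rho}).
\]
The conditional entropy of $y$ is uniformly continuous in total variation, with a
modulus depending only on the number of labels \cite{alicki}. For continuous $f$,
the density of the signed measure $\E[f(y,\zeta)\mathbf 1\{u_Q\in\cdot\}]$ is
continuous in $(\pi,Q)$ as an element of $L^1$, by dominated convergence. Hence
$\ell(Q)$, $\ell_{-\rho}(Q)$ and $\E|\E[\zeta^\tau\mid y,u_Q]|$ are jointly
continuous in $(\pi,Q)$.

The map $\Gamma=\sum_{a\in\cH}\E[\zeta(a)\zeta(a)^\top]$ is equivariant. For a
nondegenerate task it is positive definite. Otherwise, the projection $Q$ onto
its kernel would make $u_Q$ pure noise, contradicting (B).

\section{Proof of Proposition \ref{prop:generic}}

Put $m=\dim\End_G(Z)$. For $Q\ne0$ with support $S$, call $(i,j,\lambda)$ a
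\textit{collision} if
\[
Q(z_i-\lambda z_j)=0,\qquad\text{and either $i\ne j$ or
$\lambda\notin K(S)\times\{e\}$.}
\]
For fixed $Q$, this is a nontrivial linear condition on each of the vectors
involved. That is clear if $i\ne j$. If $i=j$ and the condition were vacuous,
$\lambda=(g,h)$ would act trivially on $C(\cH,\operatorname{im}Q)$. Testing on
maps supported at one position gives $h=e$, by faithfulness, and then
$g\in K(S)$.

Suppose that more than $2m$ indices take part in collisions for some $Q$. We can
then greedily choose $m+1$ collisions, each involving an index absent from the
earlier ones. For fixed $Q$, these confine $(z_1,\dots,z_k)$ to a subspace of
codimension at least $m+1$. The maps $Q$ with support $S$ form a semialgebraic
set of dimension at most $m$, so the union of these subspaces has measure zero.
There are finitely many choices of $S$ and of the collisions. Since $k>2m$, for
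almost all $(z_i)$ every $Q\ne0$ has a \textit{free} index, that is, one in no
collision. We may also assume that all $z_i^\tau$ and $\E\zeta^\triv$ are
nonzero. The latter gives (A) for $Q=0$.

Let $Q\ne0$, let $i$ be free, and let $K(S)\le\ker\tau$. The atoms with
$Q^{1/2}\zeta=Q^{1/2}z_i$ are the $(g,e)z_i$ with $g\in K(S)$, and all of them
have $\zeta^\tau=z_i^\tau$. The measure $\E[\zeta^\tau\mathbf 1\{u_Q\in\cdot\}]$
is therefore a finite combination of Gaussians with a nonzero coefficient at the
center $Q^{1/2}z_i$. Gaussians with distinct centers are linearly independent, so
(A) holds.

Suppose that (B) fails for $Q$ and $\tau$. Given $y$ and $u_Q^{-\tau}$, the law
of $u_Q^\tau$ is a Gaussian mixture. Its centers are the points
$Q_\tau^{1/2}\zeta^\tau$ for the atoms with label $y$, all with positive weight.
By linear independence, this set of centers is the same for all labels that
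occur. But an index that is free for $Q_\tau$, extended by zero, gives a center
belonging to only one label. This is a contradiction.

Any task can be approximated by a finitely supported one and then averaged over
$\Lambda$. Splitting and perturbing the atoms, and adding a small mass with a
second label if needed, shows that the nondegenerate mixtures
\eqref{eq:mixture} are dense. Finally, for each $S$ and each integer $j\ge1$, the
set of $Q$ with support $S$ and $1/j\le\|Q_\rho\|\le j$ for $\rho\in S$ is
compact. By joint continuity, requiring (A) and (B) on this set is an open
condition on $\pi$. There are countably many such conditions. \qed

\section{The Limiting Relative Entropy}

We use the following case of Theorem~1.1 of Ref.~\cite{cmx}.

\begin{cited}[Chen, Mourrat and Xia]
Let $\beta$ be a bilinear map from $E\times E$ to a Euclidean space, where $E$ is
Euclidean. For each $m$, let $X_1,\dots,X_m\in E$ be uniformly bounded random
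vectors. For $t\ge0$ and $h\succeq0$, observe all $\sqrt{2t/m}\,\beta(X_i,X_j)$
and all $\sqrt{2h}\,X_i$ in independent standard Gaussian noise. Let $mf_m(t,h)$
be the log-likelihood ratio of the observations against pure noise. Suppose that
$\E f_m(0,\cdot)$ converges pointwise to a $C^1$ function $\psi$, and that
$\E\sup|f_m-\E f_m|^2\to0$ on every compact set. Then
\[
\E f_m(t,0)\to\sup_{q\succeq0}\inf_{h\succeq0}
\big\{\psi(h)-\tr(hq)+t\,\E|\beta(X,X')|^2\big\},
\]
where $X,X'$ are independent with law $\mathcal N(0,q)$.
\end{cited}

Let $\Delta_\rho(n)$ be the relative entropy of $\mathsf D_n$ with respect to the
training set in which every $x_i^\rho$ is replaced by fresh noise.

\begin{lemma}
\label{lem:limit}
If $n/d\to\alpha\in(0,\infty)$, then
$\Delta_\rho(n)/d\to F(\alpha)-F_{-\rho}(\alpha)$. The limit is zero for
$\alpha<\alpha_\rho$ and positive for $\alpha>\alpha_\rho$.
\end{lemma}

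\begin{proof}
Let $\Delta(n)$ be the relative entropy of $\mathsf D_n$ with respect to the same
labels paired with pure noise images. Condition on the labels. By
\eqref{eq:delete}, deleting an example changes the conditional relative entropy
by $O(1)$, and so does changing its label. Up to an error $O(\sqrt d)$, we may
thus take the labels to be deterministic with the correct limiting frequencies.

Take $E=C(\cH,Z)\oplus\bigoplus_\rho\Hom_G(Z,V_\rho)$. Let the $X_i$ be the $n$
vectors $\zeta_i$ and all the $\omega_{\rho,j}$, each in its own summand, and set
$\beta((\zeta,\omega),(\zeta',\omega'))=(\omega'_\rho\zeta)_\rho$. With
$m=n+\sum_\rho m_\rho$, $t=m/(2d)$ and $h=0$, the observations are the training
images together with independent pure noise.

The $X_i$ are independent and have finitely many bounded laws, in converging
proportions. Thus $\psi$ exists and is a weighted sum of the relative entropies
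for single vectors. These are $C^1$, convex and nondecreasing
\cite{cmx,reeves}. The Gaussian Poincar\'e inequality and bounded differences in
the $X_i$ give $\operatorname{Var}f_m(t,h)=O(1/m)$. On compact sets, $f_m$ is
Lipschitz in $(\sqrt t,\sqrt h)$ with constant $C(1+m^{-1/2}\Xi)$, where $\Xi$ is
the sum of the operator norms of the finitely many noise matrices. This constant
is bounded in $L^2$. A net argument now gives the uniform concentration, and we
may replace $t$ by its limit $\kappa/2$, where $\kappa=\alpha+\sum_\rho\mu_\rho$.

Both $\psi(h)$ and $\E|\beta(X,X')|^2$ depend only on diagonal blocks. Deleting
the off-diagonal blocks of $q$ cannot decrease the infimum, so we may take $q$
and then $h$ to be block diagonal. Write the blocks of $\kappa q$ as $\alpha q_0$
and $\mu_\rho q_\rho$. Multiplying the formula by $\kappa$ gives
\[
\frac{\Delta(n)}d\to\sup_{q_0,(q_\rho)}\Big\{
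\alpha\Big[\tfrac12\tr\big(q_0\,(I_\cH\otimes Q(q))\big)-J_0(q_0)\Big]
-\sum_\rho\mu_\rho J_\rho(q_\rho)\Big\},
\]
where $J_0$ is defined like $J_\rho$, using $\zeta$ conditionally on $y$. By
convexity and monotonicity, the supremum of the square bracket over $q_0\succeq0$
is $\Psi(Q(q))$. Hence $\Delta(n)/d\to F(\alpha)$.

The same argument without the $\rho$-components gives $F_{-\rho}(\alpha)$,
because $J_\rho(0)=0$. By the chain rule, $\Delta_\rho(n)$ is the difference of
the two relative entropies. It is nonnegative and nondecreasing in $n$, which
proves the last claim.
\end{proof}

\section{Recovering the Dictionary}

In this section $\pi$ is nondegenerate. Let $w_\rho$ be the restriction of $w$ to
$Z^\rho$, and put
\[
\Sigma=\E[ww^\top\mid\mathsf D_n],\qquad O_\rho(n)=\E\|\Sigma_\rho\|_F^2 .
\]
The map $\Sigma$ is equivariant and $\tr\Sigma\le C_0$. If $w'$ is drawn from the
posterior, then $w$ and $w'$ are conditionally independent with the same law, so
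$O_\rho(n)=\E\|w_\rho^\top w_\rho'\|_F^2$. By Jensen's inequality, this
\textit{overlap} can only increase if we condition on more information.

We say that $\rho$ is \textit{recoverable at $\alpha$} if, for some
$\varepsilon>0$, a possibly randomized estimator using $\alpha d$ examples returns
a unit vector $v\in P_d^\rho$ with $|w^\top v|\ge\varepsilon$ with high
probability.

\begin{lemma}[Selection]
\label{lem:select}
Given a list of $e^{o(d)}$ unit vectors and $\delta d$ fresh examples, with
$\delta>0$ fixed, one can choose a member $\hat v$ such that, with high
probability, $|w^\top\hat v|^2\ge c\max_v|w^\top v|^2-o(1)$.
\end{lemma}

\begin{proof}
Let $T(v)$ be the average of $\sum_a(\langle v,x(a)\rangle^2-1)$ over the fresh
examples. Given $w$, its mean is $\langle w^\top v,\Gamma w^\top v\rangle$, which
is comparable to $|w^\top v|^2$. The summands are uniformly subexponential. By
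Bernstein's inequality, a deviation of any fixed size has probability
$O(e^{-cd})$. Take a union bound and maximize $T$.
\end{proof}

A positive overlap only gives success with positive probability. To combine
several irreps, we need them to succeed on the same training set.

\begin{lemma}[Amplification]
\label{lem:amplify}
If $n/d\to\alpha$ and $O_\rho(n)$ is bounded away from zero along a sequence of
dimensions, then $\rho$ is recoverable along that sequence at every
$\alpha'>\alpha$.
\end{lemma}

\begin{proof}
Write $\langle\cdot\rangle$ for the posterior average over $w'$, and put
$R=\|w_\rho^\top w'_\rho\|_F$. Since $R$ is bounded, there is $\varepsilon>0$
such that $\langle\mathbf 1\{R\ge2\varepsilon\}\rangle\ge\varepsilon$ with
probability at least $\varepsilon$. Let $\varphi=\min(R/(2\varepsilon),1)$, and
for $\theta\in\{0,1\}$ set
\[
\Phi_\theta=\log\int e^{\theta d\varphi}\prod_{i\le n}
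\Big[\int e_{w'\zeta'}(w\zeta_i+\xi_i)\,\pi(d\zeta'\mid y_i)\Big]\,
\mathbb P(dw').
\]
We claim that $\operatorname{Var}\Phi_\theta=O(d)$. The gradient in $(\xi_i)$ has
squared norm $O(n)$, so the Gaussian Poincar\'e inequality bounds the
contribution of the noise. Next consider $\E_\xi\Phi_\theta$. Changing one
$\omega_{\sigma,j}$ changes $\varphi$ and each
$\langle w'\zeta',w\zeta_i\rangle$ by $O(1/d)$, and hence changes $\Phi_\theta$
by $O(1)$. By \eqref{eq:delete}, deleting the $i$-th factor changes
$\E_\xi\Phi_\theta$ by $O(1)$, and therefore so does changing $(y_i,\zeta_i)$.
The Efron--Stein inequality proves the claim.

Now $\Phi_1-\Phi_0=\log\langle e^{d\varphi}\rangle$ is at least
$d+\log\varepsilon$ with probability at least $\varepsilon$. By Chebyshev's
inequality, its mean is at least $d-O(\sqrt d)$, and it exceeds $d-d^{2/3}$ with
high probability. Since
\[
\langle e^{d\varphi}\rangle\le
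e^d\langle\mathbf 1\{R>\varepsilon\}\rangle+e^{d/2},
\]
the posterior mass of $\{R>\varepsilon\}$ is at least $\frac12e^{-d^{2/3}}$ with
high probability.

Draw $e^{d^{3/4}}$ posterior samples. With high probability, one of them has
$R>\varepsilon$. Some column of the corresponding $w'_\rho$, once normalized,
then has $|w^\top v|\ge c$. Apply Lemma~\ref{lem:select} to the list of all
normalized nonzero columns.
\end{proof}

\begin{lemma}
\label{lem:equivalence}
Let $n/d\to\alpha\in(0,\infty)$.
\begin{enumerate}[label=(\roman*)]
\item If $\rho$ is recoverable at $\alpha$ along some sequence of dimensions,
then $\alpha\ge\alpha_\rho$.
\item If $\alpha<\alpha_\rho$, then $O_\rho(n)\to0$.
\item If $\alpha>\alpha_\rho$, then $\liminf O_\rho(n)>0$ and $\rho$ is
recoverable at $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Compute $v$ from $\alpha d$ examples, and compute the statistic $T(v)$ of
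Lemma~\ref{lem:select} from $\delta d$ further ones. For a small fixed $t>0$, the
event $T(v)>t$ has probability tending to one. If the $\rho$-components are
replaced by noise, its probability is $O(e^{-cd})$. The data processing
inequality gives $\Delta_\rho((\alpha+\delta)d)\ge cd/2$ for large $d$ in the
sequence. By Lemma~\ref{lem:limit}, $\alpha+\delta\ge\alpha_\rho$ for every
$\delta>0$.

(ii) Otherwise, Lemma~\ref{lem:amplify} gives recovery along a subsequence at a
ratio below $\alpha_\rho$, contradicting (i).

(iii) Let $\mathcal F_i$ be generated by all labels, all $x_j^{-\rho}$, and
$x_1^\rho,\dots,x_{i-1}^\rho$. By the chain rule, $\Delta_\rho(n)$ is the sum over
$i$ of the expected relative entropy of $x_i^\rho$ given $\mathcal F_i$ with
respect to $\gamma$. Let $s,s'$ be conditionally independent copies of
$w\zeta_i^\rho$. Bounding relative entropy by $\chi^2$ divergence and using
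\eqref{eq:gauss}, the $i$-th term is at most
\[
\E e^{\langle s,s'\rangle}-1\le C\,\E|\langle s,s'\rangle|
\le C\,\E\big\|\E[w_\rho w_\rho^\top\mid\mathcal F_i]\big\|_F
\le C\sqrt{O_\rho(n)} .
\]
Lemma~\ref{lem:limit} now gives $\liminf O_\rho(n)>0$. For recovery, apply this
at a ratio in $(\alpha_\rho,\alpha)$ and use Lemma~\ref{lem:amplify}.
\end{proof}

\section{Proof of Theorem \ref{thm:threshold}}

In the next two lemmas, $\Pi$ is an orthogonal projection on $P_d$ determined by
$\mathsf D_n$, and $\Pi^\perp=I-\Pi$.

\begin{lemma}
\label{lem:predict}
Replace each of a fixed number of test images $w\zeta+\xi$ by $\Pi w\zeta+\xi$.
This changes the joint law of $\mathsf D_n$ and the labeled test examples by at
most $C(\E\|\Pi^\perp\Sigma\Pi^\perp\|_F^2)^{1/4}$ in total variation.
\end{lemma}

\begin{proof}
Condition on $\mathsf D_n$ and on the test labels and coefficients, and collect
the latter in one vector $\zeta$. Let $s=w\zeta$ and $s'=w'\zeta$ for independent
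posterior samples $w,w'$. The two densities of the test images relative to
$\gamma$ are $\E e_s$ and $\E e_{\Pi s}$. By \eqref{eq:gauss}, their squared
distance in $L^2(\gamma)$ is
\[
\E\big[e^{\langle s,s'\rangle}-e^{\langle\Pi s,\Pi s'\rangle}\big]
\le C\,\E\|w^\top\Pi^\perp w'\|_F\le C\|\Pi^\perp\Sigma\Pi^\perp\|_F .
\]
Bound the $L^1$ distance by the $L^2$ distance and average.
\end{proof}

\begin{lemma}
\label{lem:fit}
For every $k$ and $c>0$ there is $n_0$, independent of $d$, such that
$\operatorname{rank}\Pi\le k$ implies
\[
\Ent(y\mid x,\mathsf D_{n+n_0})\le\E\,\ell(w^\top\Pi w)+c .
\]
\end{lemma}

\begin{proof}
Express $\Pi x$ in an orthonormal basis, and pad each patch with independent
noise to dimension $k$. The result is $u=M\zeta+\xi'$, where
$M^\top M=w^\top\Pi w$ and $M$ lies in a fixed compact set. Let $p_M(y\mid u)$ be
the posterior for a given $M$. For labels of positive probability,
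$|\log p_M(y\mid u)|\le C(1+|u|)$. The loss of $p_{M'}$ on data generated with
$M$ is thus continuous in $(M,M')$. By compactness, there are $M_1,\dots,M_J$
such that, for every $M$, some $p_{M_j}$ has loss at most $\ell(M^\top M)+c/2$.
Select $j$ by its empirical loss on $n_0$ fresh examples. The losses have bounded
variance, so the expected cost of this selection is at most $C\sqrt{J/n_0}$.
\end{proof}

\textit{Part (i).} Apply Lemma~\ref{lem:predict} with the projection onto the
isotypic components with $\alpha_\rho\le\alpha$. The resulting images have the
law described in the theorem, and
$\E\|\Pi^\perp\Sigma\Pi^\perp\|_F^2=\sum_{\alpha_\rho>\alpha}O_\rho(n)\to0$ by
Lemma~\ref{lem:equivalence}(ii).

\medskip
\textit{Part (ii).} By Lemma~\ref{lem:equivalence}(iii),
$O_\rho(n)\ge2\varepsilon$ for some $\varepsilon>0$ and all large $d$. For
$0<\eta\le\varepsilon/C_0$, let $\Pi$ project onto the eigenvectors of $\Sigma$
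with eigenvalue above $\eta$. It is equivariant, it has rank at most $C_0/\eta$,
and $\|\Pi^\perp\Sigma\|_F^2\le C_0\eta$. The random map $Q=w^\top\Pi w$ is
equivariant, with $\tr Q\le C_0$ and
\[
\E\tr Q_\rho=\E\tr(\Pi\Sigma)_\rho
\ge\frac{\E\|(\Pi\Sigma)_\rho\|_F^2}{C_0}\ge\frac\varepsilon{C_0}.
\]
Hence $\tr Q_\rho\ge\varepsilon/(2C_0)$ with probability at least
$\varepsilon/(2C_0^2)$. The function $\ell_{-\rho}-\ell$ is continuous and
nonnegative. By (B), it has a positive minimum on the compact set of equivariant
$Q\succeq0$ with $\tr Q\le C_0$ and $\tr Q_\rho\ge\varepsilon/(2C_0)$. Therefore
\begin{equation}
\label{eq:gap}
\E\,\ell_{-\rho}(Q)\ge\E\,\ell(Q)+3c
\end{equation}
for some $c>0$ independent of $\eta$ and $d$.

Put $\bar x=\Pi w\zeta+\xi$. By Lemma~\ref{lem:predict} and the continuity of
conditional entropy, we can fix $\eta$ so small that
\[
\Ent(y\mid x^{-\rho},\mathsf D_n)+c\ge\Ent(y\mid\bar x^{-\rho},\mathsf D_n)
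\ge\Ent(y\mid\bar x^{-\rho},\mathsf D_n,w)=\E\,\ell_{-\rho}(Q).
\]
Combining this with \eqref{eq:gap} and Lemma~\ref{lem:fit} finishes the proof.
\qed

\section{Proof of Theorem \ref{thm:normal}}
\label{app:normal}

\begin{lemma}[Propagation]
\label{lem:propagate}
Let $\pi$ be nondegenerate. If all irreps in $S$ are recoverable at $\alpha$ and
$K(S)\le\ker\tau$, then $\tau$ is recoverable at every $\alpha'>\alpha$.
\end{lemma}

\begin{proof}
We may assume $\tau\notin S$. Run the estimators for $\rho\in S$ on the same
$\alpha d$ examples. With high probability, they all return vectors $v_\rho$ with
$|w^\top v_\rho|\ge\varepsilon$. Define an equivariant map of norm at most one by
\[
B:P_d\to\R^{S\times G},\qquad
Bp=(|S||G|)^{-1/2}\big(\langle gv_\rho,p\rangle\big)_{\rho\in S,\,g\in G}.
\]
For a fresh image $x$, let $u$ be $Bx$ plus independent Gaussian noise of
covariance $I-BB^\top$ at each position. Then $u=M\zeta+\xi'$, with $M=Bw$ and
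$\xi'$ standard Gaussian. The map $Q=M^\top M$ is equivariant, vanishes outside
$S$, and satisfies $\tr Q\le C_0$ and $\tr Q_\rho\ge\varepsilon^2/|S|$ for
$\rho\in S$. These conditions confine $M$ to a compact set independent of $d$. If
$S$ is empty, we omit $u$.

For each $M$ in this set, (A) and the uniqueness of Fourier transforms give a
position $a$ and a function $f$ with $\E[f(y,u)\zeta^\tau(a)]\ne0$. Here $f$ is
the indicator of a label times the sine or cosine of a linear form in $u$. By
continuity and compactness, there is a fixed finite family of pairs $(f,a)$ such
that, for every $M$, one of these expectations has norm at least $c$.

For each pair, average over $\delta d$ fresh examples:
\[
v=\frac1{\delta d}\sum_if(y_i,u_i)x_i^\tau(a)
=w\Big(\frac1{\delta d}\sum_if(y_i,u_i)\zeta_i^\tau(a)\Big)
+\frac1{\delta d}\sum_if(y_i,u_i)\xi_i^\tau(a).
\]
Since $\tau\notin S$, the $\xi_i^\tau$ are independent of $w$ and the
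$(y_i,u_i)$. The last term is thus conditionally Gaussian with covariance at most
$(\delta d)^{-1}I$. With high probability, it has norm $O(1)$ and its image under
$w^\top$ is $o(1)$. The law of large numbers and $w^\top w\to I$ show that, with
high probability, one of the vectors has $|v|\le C$ and $|w^\top v|\ge c/2$.
Normalize the nonzero vectors and apply Lemma~\ref{lem:select}, with
$2\delta=\alpha'-\alpha$.
\end{proof}

For a normal subgroup $N\le N_0$ of $G$, let the superscript $\perp$ denote the
components outside $\Irr(G/N)$, and let $b_N$ be the essential supremum of
$|\zeta^\perp|$.

\begin{lemma}
\label{lem:bounds}
There are constants $c_1,C_1>0$, independent of $\pi\in\cT(N_0)$, with the
following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\rho\notin\Irr(G/N)$ and $n/d\to\alpha$ with $\alpha b_N^4<c_1$, then
$O_\rho(n)\to0$. For nondegenerate $\pi$, it follows that
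$\alpha_\rho\ge c_1b_N^{-4}$.
\item For nondegenerate $\pi$, we have $\alpha_\rho\le C_1\|\Gamma_\rho\|^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Generate the examples by drawing $(y_i,z_i)$ from $\pi$, drawing $g_i$
independently and uniformly from $N$, and setting $\zeta_i=g_iz_i$. Reveal all
$z_i$ to the learner. This can only increase the overlap. The $N$-fixed parts of
the images are now independent of $w^\perp$ and of the $x_i^\perp$. The likelihood
of $w^\perp$ relative to pure noise is
\[
L_w=\prod_i\frac1{|N|}\sum_{g\in N}e_{wgz_i^\perp}(x_i^\perp).
\]
For independent $w,w'$ from the prior, put $R=\|(w^\perp)^\top w'^\perp\|_F$. For
independent uniform $g,g'\in N$, the variable
$\langle wgz_i^\perp,w'g'z_i^\perp\rangle$ is bounded by $b_N^2R$. It is centered,
because averaging over $N$ annihilates $z_i^\perp$. By \eqref{eq:gauss} and
Hoeffding's lemma,
\[
\int L_wL_{w'}\,d\gamma\le\exp(nb_N^4R^2/2).
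\]
Each entry of $(w^\perp)^\top w'^\perp$ is $1/d$ times a sum of at most $d$
independent, bounded, centered variables. Hence $\E e^{c_1dR^2}\le C$ for some
$c_1>0$.

Put $L=\E_wL_w$ and $A=\E_{w,w'}[L_wL_{w'}\mathbf 1\{R>\varepsilon\}]$. If
$\alpha b_N^4<c_1$, then $\int A\,d\gamma\le Ce^{-c_1d\varepsilon^2/2}$ for large
$d$. Since $A\le L^2$, the probability that two posterior samples have
$R>\varepsilon$ is
\[
\int\frac A{L^2}\,L\,d\gamma\le\eta+\frac1\eta\int A\,d\gamma
\qquad\text{for every }\eta>0,
\]
as one sees by splitting at $L=\eta$. This probability tends to zero, and $R$ is
bounded, so $O_\rho(n)\to0$. The bound on $\alpha_\rho$ follows from
Lemma~\ref{lem:equivalence}(iii).

(ii) Given $w$, the patches are uniformly subgaussian. For $\alpha\ge1$, the
standard covariance estimate \cite[Remark~5.40]{vershynin} gives, with high
probability,
\begin{equation}
\label{eq:cov}
\Big\|\frac1n\sum_{i,a}x_i(a)x_i(a)^\top-|\cH|I-w\Gamma w^\top\Big\|
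\le\frac C{\sqrt\alpha}.
\end{equation}
Compress the empirical matrix to $P_d^\rho$ and let $v$ be its top eigenvector.
Then
$\langle w^\top v,\Gamma w^\top v\rangle\ge\|\Gamma_\rho\|-2C/\sqrt\alpha-o(1)$.
Thus $\rho$ is recoverable when $\alpha\ge\max(1,9C^2\|\Gamma_\rho\|^{-2})$. Now
use Lemma~\ref{lem:equivalence}(i) and $\|\Gamma_\rho\|\le b^2$.
\end{proof}

\textit{Step 1: the basic inequality.} Lemmas~\ref{lem:equivalence}
and~\ref{lem:propagate} give
\begin{equation}
\label{eq:closure}
K(S)\le\ker\tau\quad\Longrightarrow\quad
\alpha_\tau\le\max_{\rho\in S}\alpha_\rho,
\end{equation}
where the maximum over the empty set is zero.

\textit{Step 2: part (i).} Taking $S=\varnothing$ gives $\alpha_\triv=0$. Taking
$S=\{\triv\}$ then gives $\alpha_\tau=0$ for all $\tau\in\Irr(G/N_0)$. The other
thresholds are positive by Lemma~\ref{lem:bounds}(i) with $N=N_0$. All thresholds
are finite by Lemma~\ref{lem:bounds}(ii).

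\textit{Step 3: part (ii).} Put $S=\{\rho:\alpha_\rho<\alpha\}$ and
$N(\alpha)=\bigcap_{\rho\in S}\ker\rho$. Clearly $S\subset\Irr(G/N(\alpha))$.
Since $S$ contains $\Irr(G/N_0)$, we have $N(\alpha)\le N_0$, and hence
$K(S)=N(\alpha)$. The reverse inclusion now follows from \eqref{eq:closure}.
Uniqueness and monotonicity hold because a normal subgroup is the intersection of
the kernels of the irreps of its quotient. The values for small and large
$\alpha$ follow from part (i).

\textit{Step 4: every chief series occurs.} Let $N_0>\dots>N_k=\{e\}$ be a chief
series below $N_0$. Define the level of $\rho$ as the least $j$ with
$N_j\le\ker\rho$. Start from any nondegenerate task, and multiply its components
of level $j$ by $s^j$, where $0<s<1$. The task stays nondegenerate, since this
only rescales the blocks of $Q$ in (A) and (B).

For $\rho$ of level $j\ge1$, we have $b_{N_{j-1}}\le bs^j$ and
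$\|\Gamma_\rho\|\ge cs^{2j}$. Lemma~\ref{lem:bounds} gives
\[
cs^{-4j}\le\alpha_\rho\le Cs^{-4j},
\]
with constants independent of $s$. For small $s$, these intervals are disjoint
for different $j$, so $N(\alpha)$ takes every value $N_j$. It is monotone and
normal, and the series cannot be refined, so it takes no other value. \qed

\medskip
\textit{Polynomial-time recovery.} Let $\alpha_\rho^{\rm poly}$ be the infimum of
the ratios at which $\rho$ is recoverable in polynomial time. It is at least
$\alpha_\rho$ by Lemma~\ref{lem:equivalence}(i). It is finite, because an
approximate top eigenvector suffices in Lemma~\ref{lem:bounds}(ii). The procedure
of Lemma~\ref{lem:propagate} computes a bounded number of empirical averages, so
\eqref{eq:closure} holds for these thresholds too. Steps 2 and 3 therefore apply
to them unchanged.

\section{Proof of Corollary \ref{cor:conjecture}}

Part (i) is contained in Theorem~\ref{thm:normal}(i). Part (iii) follows from
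Theorem~\ref{thm:threshold}(ii), applied to a nontrivial irrep with threshold
$\alpha_*$.

For (ii), include the independent random seed of the training procedure in
$\mathsf D_n$. Let $\delta$ be the change in test accuracy, conditional on $w$ and
$\mathsf D_n$. Then $\E\delta^2$ is a sum of four expectations of the same bounded
function of $\mathsf D_n$ and two test examples, with signs $+,-,-,+$ according
to which of the two images are modified. Modifying an image twice has the same
law as modifying it once. By Theorem~\ref{thm:threshold}(i), all four joint laws
are therefore within $o(1)$ of the law with both images modified, and
$\E\delta^2\to0$. Given $w$, the joint law of a modified image and its label is
invariant under transforming each patch separately. Applying the same argument to
the classifier composed with these transformations proves the second claim.

For the last statement, take a generic texture of the form \eqref{eq:mixture}
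with two equally likely labels, and let $Q_0$ project onto the nontrivial
components of $Z$. Atoms with different labels have different images under $Q_0$.
By enlarging the nontrivial coefficients, and $b$ with them, we can thus arrange
that $\ell(Q_0)<\eta/2$. Next, multiply the trivial coefficients by a small
$s>0$. The task stays nondegenerate, and the capacity bound for a Gaussian
channel gives
\[
\Ent(y\mid x^\triv,\mathsf D_n)\ge\Ent(y\mid x^\triv,w)\ge\log2-Cs^2
\ge\log2-\eta .
\]
Finally, compress the empirical matrix in \eqref{eq:cov} to the nontrivial
components, and let $\Pi$ project onto its top $\operatorname{rank}Q_0$
eigenvectors. Since $\Gamma$ is positive definite, the Davis--Kahan theorem gives
$\|w^\top\Pi w-Q_0\|\le C/\sqrt\alpha+o(1)$ with high probability. For large
$\alpha$, Lemma~\ref{lem:fit}, applied with $n-n_0$ examples, and the continuity
of $\ell$ show that the optimal loss is at most $\eta$ for all large $d$. \qed

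\end{document}
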